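# Skew Error Whitening for Adaptive FIR Filtering: An Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—The error whitening criterion (EWC) removes the bias caused by white input noise, but its solution can be a saddle point. We determine how much of this noise rejection is available to a *weight-only rule*, whose update depends only on the $n$ current weights and a finite window of data. Suppose that the mean update is differentiable and vanishes at the true FIR plant for all white input noises and all uncorrelated, possibly colored, output noises. Let $m$ be the number of zeros of a nonzero plant that remain after reciprocal pairs are removed. We prove that the input autocorrelations for which the averaged rule is not exponentially stable at the plant form a set of codimension at most $m$. In particular, a symmetric plant of odd length $n$ defeats every such rule on an open set of inputs. For $n\ge2$, we construct one $O(n)$ rule that attains the bound for all nonzero plants and uses no noise variances. Off its failure set, it converges almost surely from any initial weights, given steps of order $1/k$ and mild conditions on moments and sample correlations. For plants without reciprocal zeros, this covers every nonwhite ARMA input of order below $n$, whereas the EWC equations are singular when the order is below $n/2$.

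**Index Terms**—Error whitening, errors-in-variables, LMS, lower bounds, noisy system identification.

## I. INTRODUCTION

The LMS algorithm is simple because everything it has learned is stored in its weights. When the input is measured in noise, however, it learns the wrong weights. Rao, Erdogmus, and Principe [1] proposed the error whitening criterion (EWC) to remove this bias without knowing the noise variances. Their solution requires a lagged input correlation matrix to be invertible, and it is a saddle point when that matrix is indefinite. To reach the saddle point with an LMS structure, they multiplied the stochastic gradient by the sign of the instantaneous cost. As we will see, this sign restores most of the mean drift that biases LMS.

Other approaches use more information or more state. Bias-compensated LMS algorithms subtract a term proportional to the input noise variance, which is either known or estimated by an auxiliary recursion [2], [3]. The recent estimator in [3], for example, assumes that the output noise variance is known. Bias-compensated RLS algorithms can handle colored output noise [4], but propagate a matrix. The instrumental variables (IV) method [5] has an LMS form, whose stability depends on the signs of the real parts of unknown eigenvalues. An auxiliary vector removes this dependence, as in gradient temporal-difference learning [6]. The streaming IV algorithms of [7] use either conditionally independent replicates or an auxiliary matrix. All these IV methods require instruments of full rank.

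In this paper, we will ask what the weights alone can achieve. We replace the symmetric lagged products of EWC by antisymmetric ones. A long lag then rotates the weights about the true plant, and the short lags supply damping. The resulting rule converges globally under a condition that involves no signs and often holds when the EWC and IV matrices are singular. We then prove that no regular, unbiased weight-only rule, as defined in Section V, has a failure set of higher codimension, even for a single plant. We know of no earlier lower bound for this class, nor of an earlier member with such a convergence guarantee.

Several ingredients are classical. Uncorrelated noises leave the phase of the cross-spectrum unchanged, and reciprocal zeros limit what this phase determines [8], [9]. Hinich and Weber [10] built an estimator on that phase. Combining a conservative motion with partial damping is familiar from [11], [12]. Our averaging arguments follow [13], [14].

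Section II sets up the model, and Section III discusses the properties of the lagged products. Section IV gives the algorithm and its convergence theorem. Section V contains the lower bound. Section VI discusses an example and the limitations, and Section VII concludes.

## II. SKEW ERROR WHITENING

We observe

$$\hat x_k=x_k+v_k,\qquad \hat d_k=\mathbf w_T^T\mathbf x_k+u_k, \tag{1}$$

where $\mathbf x_k=(x_k,\dots,x_{k-n+1})^T$ and $\mathbf w_T\ne\mathbf 0$ is the plant. We call the model *admissible* if the following conditions hold:

- The signals $x,v,u$ are jointly stationary, with zero means and finite variances.
- They are mutually uncorrelated at all lags, and $v$ is white.
- The autocorrelation $r_j=E[x_kx_{k-j}]$ has positive definite Toeplitz matrices of every order.

The spectrum of $u$ is arbitrary. Although [1] takes $u$ to be white, its analytical solution does not depend on the spectrum of $u$.

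Vectors in $\mathbb R^n$ are indexed by $0,\dots,n-1$, with all other entries zero. We identify $\mathbf y$ with the polynomial $Y(z)=\sum_iy_iz^i$. For a weight vector $\mathbf w$, put $\boldsymbol\varepsilon=\mathbf w_T-\mathbf w$ and $\hat e_k=\hat d_k-\mathbf w^T\hat{\mathbf x}_k$.

Fix a lag $L\ge n$. EWC sets the mean of $\hat e_k\hat{\mathbf x}_{k-L}+\hat e_{k-L}\hat{\mathbf x}_k$ to zero. This mean is $\mathbf R_L\boldsymbol\varepsilon$, where $\mathbf R_L=E[\mathbf x_{k-L}\mathbf x_k^T+\mathbf x_k\mathbf x_{k-L}^T]$. We use instead the *skew products*

$$\mathbf g_j=\hat e_k\hat{\mathbf x}_{k-j}-\hat e_{k-j}\hat{\mathbf x}_k,\qquad j\ge1, \tag{2}$$

with both errors evaluated at the same $\mathbf w$.

Define skew-symmetric matrices $\mathbf D_l$ by $(\mathbf D_l\mathbf y)_i=y_{i+l}-y_{i-l}$. Notice that $\mathbf D_l=\mathbf 0$ for $l\ge n$. The $(i,i')$ entry of $E[\mathbf x_{k-j}\mathbf x_k^T]$ is $r_{j+i-i'}$, so (1) gives

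$$E[\mathbf g_j]=\mathbf A_j\boldsymbol\varepsilon-\sigma_v^2\mathbf D_j\mathbf w,\qquad \mathbf A_j=\sum_{l=1}^{n-1}(r_{j-l}-r_{j+l})\mathbf D_l. \tag{3}$$

Let $\boldsymbol\Phi(\mathbf w)$ be the $(n-1)\times n$ matrix with rows $\mathbf w^T\mathbf D_l$, $1\le l\le n-1$.

We now count the zeros of the plant. Put $c=z+z^{-1}$, and let $\mathcal P_p$ denote the real polynomials in $c$ of degree at most $p$. Choose the largest $p$ for which there is a real factorization

$$W_T(z)=z^pG(z)\,\pi_T(c),\qquad \pi_T\in\mathcal P_p,\qquad \deg G\le m:=n-1-2p, \tag{4}$$

with $G$ a polynomial. Thus $p$ counts the reciprocal pairs among the $n-1$ zeros of $W_T$, and $m$ counts the *unpaired zeros*. Zeros at $0$ and $\infty$ can form a pair, as can a double zero at $\pm1$.

Almost every plant has $m=n-1$. The value $m=0$ occurs exactly when $n$ is odd and the impulse response is symmetric. Write $H=z^pG$ and

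$$\mathcal N=\{H\pi:\pi\in\mathcal P_p\}\subseteq\mathbb R^n .$$

This subspace has dimension $p+1$ and contains $\mathbf w_T$.

*Lemma 1:* A vector $\mathbf y$ lies in $\mathcal N$ if and only if $Y/H$ is invariant under $z\mapsto1/z$. For every nonzero $\mathbf y\in\mathcal N$, we have $\ker\boldsymbol\Phi(\mathbf y)=\mathcal N$. Moreover, $\mathbf A_L\mathcal N\subseteq\mathcal N^\perp$.

*Proof:* Invariance is clear for $\mathbf y\in\mathcal N$. Conversely, a nonzero invariant quotient can be written as $Y/H=\pi(c)/\pi_1(c)$ with coprime real polynomials. Let $s=\deg\pi_1$. The polynomial $z^s\pi_1(c)$ has degree $2s$, and $z^p\pi(c)$ does not vanish at its roots. It therefore divides $G$. Maximality of $p$ forces $s=0$.

If $\deg\pi>p$, the lowest and highest powers of $z$ in $Y$ show that $G(0)=0$ and $\deg G<m$. We could then replace $(p,G)$ by $(p+1,G/z)$ in (4). Hence $\deg\pi\le p$.

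Next, $\mathbf y^T\mathbf D_l\tilde{\mathbf y}$ is the coefficient of $z^l$ in $Y(1/z)\tilde Y(z)-Y(z)\tilde Y(1/z)$. Thus $\boldsymbol\Phi(\mathbf y)\tilde{\mathbf y}=\mathbf 0$ exactly when $\tilde Y/Y$ is invariant. This proves the second assertion. The third follows because $\mathbf A_L$ is a combination of the $\mathbf D_l$. □

## III. SOME PROPERTIES OF THE LAGGED PRODUCTS

*1) The Sign Update Does Not Reject Noise:* With the noise-rejecting parameter of [1], the EWC-LMS direction is

$$\operatorname{sign}(Q_k)\left[\hat e_k\hat{\mathbf x}_k-\tfrac12(\hat e_k-\hat e_{k-L})(\hat{\mathbf x}_k-\hat{\mathbf x}_{k-L})\right],$$

where $Q_k=\hat e_k^2-\frac12(\hat e_k-\hat e_{k-L})^2$. Take jointly Gaussian signals, white $u$, $\sigma_v>0$, and $\mathbf w=\mathbf w_T$. The two errors are then independent, with a common variance $s^2$. Given both errors, the means of $\hat{\mathbf x}_k$ and $\hat{\mathbf x}_{k-L}$ are $-\sigma_v^2\mathbf w_T\hat e_k/s^2$ and $-\sigma_v^2\mathbf w_T\hat e_{k-L}/s^2$.

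In polar coordinates for the two errors, $Q_k=\frac12\rho^2(\cos2\phi+\sin2\phi)$ with $E\rho^2=2s^2$. The mean direction is therefore

$$-\frac{E|Q_k|}{s^2}\,\sigma_v^2\mathbf w_T=-\frac{2\sqrt2}{\pi}\,\sigma_v^2\mathbf w_T. \tag{5}$$

This is about 90% of the LMS drift $-\sigma_v^2\mathbf w_T$. The limit asserted in [1, Th. 4] is thus not a stationary point of the averaged algorithm.

*2) A Long Lag Rotates:* By (3), $E[\mathbf g_L]=\mathbf A_L\boldsymbol\varepsilon$ contains no noise term. Since $\mathbf A_L$ is skew-symmetric, motion in this direction preserves the distance to $\mathbf w_T$ for every input.

*3) The Short Lags Damp:* For $j<n$, the noise term in (3) is orthogonal to $\mathbf w$. Consequently,

$$\sum_{j=1}^{n-1}E[\mathbf w^T\mathbf g_j]\,\mathbf D_j^T\mathbf w=\boldsymbol\Phi(\mathbf w)^T\boldsymbol\Gamma\boldsymbol\Phi(\mathbf w)\boldsymbol\varepsilon, \tag{6}$$

where, for $1\le j,l\le n-1$,

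$$\Gamma_{jl}=r_{j-l}-r_{j+l}=\tfrac12E[(x_j-x_{-j})(x_l-x_{-l})].$$

The last expression shows that $\boldsymbol\Gamma$ is positive definite. Motion along (6) therefore never increases the distance to $\mathbf w_T$. Skew symmetry of the $\mathbf D_l$ also gives

$$\boldsymbol\Phi(\mathbf w)\boldsymbol\varepsilon=\boldsymbol\Phi(\mathbf w_T)\boldsymbol\varepsilon. \tag{7}$$

By Lemma 1, the damping vanishes exactly when $\boldsymbol\varepsilon\in\mathcal N$. The purpose of the rotation is to move the error out of this subspace.

## IV. STOCHASTIC SKEW ERROR WHITENING: SEW-LMS ALGORITHM

Let $n\ge2$, and fix $\gamma>0$. At time $k$, draw $j=j_k$ uniformly from $\{1,\dots,n-1\}$, independently of the data and of the other draws. The SEW-LMS update is

$$\boxed{\;\mathbf w_{k+1}=\mathbf w_k+\eta_k\left[\mathbf g_L+\gamma\,\frac{\mathbf w_k^T\mathbf g_j}{1+\|\mathbf w_k\|^2}\,\mathbf D_j^T\mathbf w_k\right].\;} \tag{8}$$

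It needs three filter outputs and two shifted copies of the weights, so its complexity is $O(n)$. By (3) and (6), its mean direction is

$$\mathbf h(\mathbf w)=\left[\mathbf A_L+\gamma_{\mathbf w}\boldsymbol\Phi(\mathbf w)^T\boldsymbol\Gamma\boldsymbol\Phi(\mathbf w)\right]\boldsymbol\varepsilon,\qquad \gamma_{\mathbf w}=\frac{\gamma}{(n-1)(1+\|\mathbf w\|^2)}. \tag{9}$$

The Jacobian at $\mathbf w_T$ is $\mathbf J=-(\mathbf A_L+\mathbf B)$, where $\mathbf B=\gamma_{\mathbf w_T}\boldsymbol\Phi(\mathbf w_T)^T\boldsymbol\Gamma\boldsymbol\Phi(\mathbf w_T)$ is positive semidefinite with kernel $\mathcal N$. Let $\lambda_+$ be the smallest positive eigenvalue of $\mathbf B$, and put

$$\mu=\min\{\|\mathbf A_L\mathbf y\|:\mathbf y\in\mathcal N,\ \|\mathbf y\|=1\}.$$

For any Jacobian $\mathbf J$, the *decay rate* $\alpha$ is the smallest real part of an eigenvalue of $-\mathbf J$. By exponential stability we mean $\alpha>0$.

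For sample-path convergence, we assume that the observations have finite fourth moments. We also assume that, for some $a\in(0,1/2)$, every product $\xi_k$ of two observed samples at fixed lags satisfies

$$\sum_{k\le t}(\xi_k-E\xi_k)=O(t^{1-a})\quad\text{almost surely}. \tag{10}$$

For example, (10) holds for every $a<1/2$ when $x,v,u$ are independent stable ARMA processes whose innovations are i.i.d. with finite fourth moments.

*Theorem 1 (Global Convergence):* Consider an admissible model with $n\ge2$.

(a) If $\mu=0$, then $\mathbf h$ vanishes on a line through $\mathbf w_T$, and $\alpha=0$.

(b) If $\mu>0$, every solution of $\dot{\mathbf w}=\mathbf h(\mathbf w)$ tends to $\mathbf w_T$, and

$$\alpha\ge\frac{\lambda_+\mu^2}{5\|\mathbf J\|^2}. \tag{11}$$

(c) Suppose that $\mu>0$, that the fourth moments are finite, and that (10) holds. Let $\eta_k=\eta/(k+k_0)$ with $\eta>0$ and $k_0\ge0$. Then (8) converges almost surely to $\mathbf w_T$ from every initial vector. If $\eta\alpha>a$, the error is $O(k^{-a})$ almost surely.

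*Proof:* Let $(\mathbf A_L+\mathbf B)\mathbf y=\lambda\mathbf y$ for a complex unit vector $\mathbf y=\mathbf y_0+\mathbf y_1$, split along $\mathcal N$ and $\mathcal N^\perp$. Then

$$\operatorname{Re}\lambda=\mathbf y^*\mathbf B\mathbf y\ge\lambda_+\|\mathbf y_1\|^2.$$

Projecting the eigenvalue equation onto $\mathcal N^\perp$ and using Lemma 1 gives

$$\mu\|\mathbf y_0\|\le\|\mathbf A_L\mathbf y_0\|\le2\|\mathbf J\|\|\mathbf y_1\|.$$

Since $\mu\le\|\mathbf J\|$, we obtain $\mu^2\le5\|\mathbf J\|^2\|\mathbf y_1\|^2$. This proves (11), and shows that $\alpha\ge0$ in all cases.

If $\mathbf A_L\mathbf y=\mathbf 0$ for a nonzero $\mathbf y\in\mathcal N$, then (7) and (9) give $\mathbf h(\mathbf w_T+t\mathbf y)=\mathbf 0$ for all $t$. This proves (a).

Along any solution,

$$\frac12\frac{d}{dt}\|\boldsymbol\varepsilon\|^2=-\boldsymbol\varepsilon^T\mathbf h(\mathbf w)=-\gamma_{\mathbf w}\|\boldsymbol\Gamma^{1/2}\boldsymbol\Phi(\mathbf w_T)\boldsymbol\varepsilon\|^2\le0. \tag{12}$$

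If $\|\boldsymbol\varepsilon\|$ is constant, then $\boldsymbol\varepsilon$ stays in $\mathcal N$. Its derivative $-\mathbf A_L\boldsymbol\varepsilon$ then lies in both $\mathcal N$ and $\mathcal N^\perp$, and must vanish. For $\mu>0$, this forces $\boldsymbol\varepsilon=\mathbf 0$. LaSalle's invariance principle completes (b). Part (c) is proved in Appendix A. □

*Theorem 2 (Inputs That Are Covered):* For admissible models with $n\ge2$, the following statements hold.

(a) If $p=0$, then $\mu=0$ exactly when $r_{L-l}=r_{L+l}$ for all $1\le l\le n-1$.

(b) For every plant, $\mu=0$ defines a set of codimension at least $m$ in the variables $r_0,\dots,r_{L+n-1}$.

(c) If $n$ is even, then for almost every value of these variables, $\mu>0$ for all nonzero plants simultaneously.

(d) Let $x$ be a nonwhite stable ARMA process with both orders at most $\kappa<n$. If $p=0$ and $L=n$, then $\mu>0$. In contrast, for every $L\ge n$, the IV matrix $E[\mathbf x_{k-L}\mathbf x_k^T]$ has rank at most $\kappa$, and $\mathbf R_L$ has rank at most $2\kappa$.

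*Proof:* Put $\theta_l=r_{L-l}-r_{L+l}$. The linear map $r\mapsto\boldsymbol\theta\in\mathbb R^{n-1}$ is onto, and

$$\mathbf A_L\mathbf y=-\boldsymbol\Phi(\mathbf y)^T\boldsymbol\theta.$$

For nonzero $\mathbf y\in\mathcal N$, Lemma 1 shows that $\boldsymbol\Phi(\mathbf y)$ has rank $n-1-p$. This proves (a). In general, the set $\{\mu=0\}$ is a union of subspaces of codimension $n-1-p$, parametrized algebraically by the $p$-dimensional family of lines in $\mathcal N$. This proves (b).

For even $n$, the matrix $\mathbf D_{n/2}$ is invertible. Hence $\det\mathbf A_L$ is a nonzero polynomial in $\boldsymbol\theta$, which proves (c).

For (d), let $Q(z)=\sum_{i=0}^sq_iz^i$ be the autoregressive polynomial. It has $q_0=1$, degree $s\le\kappa$, and no zeros in the closed unit disk. The autocorrelation satisfies

$$\sum_iq_ir_{j-i}=0,\qquad j>\kappa. \tag{13}$$

Suppose that $\mu=0$. By (a), $f_l=r_{n+l}$ is even for $|l|<n$. By (13), the functional $z^l\mapsto f_l$ annihilates

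$$Q(z)P(1/z)+Q(1/z)P(z)\qquad\text{whenever }\deg P\le s.$$

Since $Q$ is coprime to its reversal, this expression can vanish identically only if $Q$ divides $P$, and then only if $P=0$. These expressions therefore fill the $(s+1)$-dimensional space of symmetric Laurent polynomials of degree at most $s$. Thus $r_n=\dots=r_{n+s}=0$. Now (13) gives $r_j=0$ for $j\ge n$, and evenness gives $r_j=0$ for $1\le j<n$. The input is white, a contradiction.

Finally, (13) expresses every row of the IV matrix after the first $\kappa$ through earlier rows. The matrix $\mathbf R_L$ is the sum of this matrix and its transpose. □

## V. LOWER BOUND FOR WEIGHT-ONLY RULES

A *weight-only rule* with window $M$ has the form

$$\mathbf w_{k+1}=\mathbf w_k+\eta_k\mathbf F(\mathbf w_k;Z_k),$$

where $Z_k$ contains the last $M$ samples of $\hat x$ and $\hat d$. The measurable function $\mathbf F$ may be nonlinear in both arguments, may use fresh random numbers, and may have any computational cost. Put $\mathbf h(\mathbf w)=E[\mathbf F(\mathbf w;Z_k)]$.

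We call the rule *regular* if this expectation exists and is differentiable in $\mathbf w$ whenever $Z_k$ is a nondegenerate zero-mean Gaussian vector. We call it *unbiased* if $\mathbf h(\mathbf w_T)=\mathbf 0$ for every admissible model that is finitely dependent and has finite moments of all orders. SEW-LMS has both properties.

Fix a plant and an integer $N\ge M+2n$. We test the rule on stationary Gaussian inputs, with independent white Gaussian noises $u,v$ of unit variance. The Jacobian $\mathbf J(r)$ of $\mathbf h$ at $\mathbf w_T$ depends on the input only through $r=(r_0,\dots,r_N)$. This vector ranges over the open set $\Omega\subset\mathbb R^{N+1}$ of positive definite sequences. The white input is $\delta=(1,0,\dots,0)$. The *failure set* is $\{r\in\Omega:\alpha(r)\le0\}$.

The next lemma says that every regular unbiased rule is, to first order, an IV rule.

*Lemma 2:* For a regular unbiased rule, there are vectors $\mathbf f_j\in\mathbb R^n$, independent of $r$ and zero for $|j|\ge M+n$, such that

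$$\mathbf J(r)\mathbf y=\sum_j\mathbf f_j\sum_ir_{j-i}y_i. \tag{14}$$

Moreover, $\mathbf J(\delta)\mathbf w_T=\mathbf 0$.

The proof is in Appendix B. It follows that the failure set is semialgebraic, so its codimension is well defined.

*Theorem 3 (Unpaired Zeros Bound):* Consider a regular unbiased weight-only rule and a nonzero plant with $m$ unpaired zeros. In every open neighborhood $\Omega_0\subseteq\Omega$ of $\delta$, at least one of the following holds.

(i) On a nonempty open subset, $\mathbf J(r)$ has an eigenvalue with positive real part.

(ii) On a nonempty smooth submanifold of codimension at most $m$, $\mathbf J(r)$ is singular. If $m=0$, it is singular for every $r\in\Omega$.

If (i) fails, then also $\alpha(r)=O(\|r-\delta\|^2)$ as $r\to\delta$.

*Proof:* Assume that (i) fails. By continuity, no $\mathbf J(r)$ with $r\in\Omega_0$ has an eigenvalue with positive real part.

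Extend $\mathbf J$ linearly to $\mathbb R^{N+1}$ by (14). Pair $r$ with Laurent polynomials by $\langle r,z^i\rangle=r_{|i|}$. This pairing depends only on the symmetric part $\operatorname{Sym}f=(f(z)+f(1/z))/2$, and it identifies $\mathbb R^{N+1}$ with the dual of $\mathcal P_N$. For $\boldsymbol\ell\in\mathbb R^n$, define

$$K_{\boldsymbol\ell}(z)=\sum_j(\boldsymbol\ell^T\mathbf f_j)z^{-j},\qquad S_{\boldsymbol\ell}=\operatorname{Sym}(K_{\boldsymbol\ell}H).$$

Then

$$\boldsymbol\ell^T\mathbf J(r)\mathbf y=\langle r,K_{\boldsymbol\ell}Y\rangle,\qquad \boldsymbol\ell^T\mathbf J(r)(H\pi)=\langle r,S_{\boldsymbol\ell}\pi\rangle\quad(\pi\in\mathcal P_p). \tag{15}$$

All exponents here have magnitude at most $N$. If $K_{\boldsymbol\ell}=0$ for some $\boldsymbol\ell\ne\mathbf 0$, then $\mathbf J$ is always singular and (ii) holds. In proving (ii), we may therefore assume that $\boldsymbol\ell\mapsto K_{\boldsymbol\ell}$ is injective. Put

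$$\mathcal U=\{S_{\boldsymbol\ell}:\boldsymbol\ell\in\mathbb R^n\},\qquad \mathcal L=\{\boldsymbol\ell:S_{\boldsymbol\ell}=0\},\qquad \nu=\dim\mathcal U=n-\dim\mathcal L.$$

Call $(\pi,r)$ a *null pair* if $0\ne\pi\in\mathcal P_p$ and $\mathbf J(r)(H\pi)=\mathbf 0$. Equivalently, $r$ annihilates $\mathcal U\pi$. By Lemma 2, $(\pi_T,\delta)$ is a null pair.

*Step 1: For a null pair with $r\in\Omega_0$, some nonzero $\boldsymbol\ell\in\mathcal L$ satisfies $\boldsymbol\ell^T\mathbf J(r)=\mathbf 0$.*

The equation $\mathbf J(r')\mathbf y=\lambda\mathbf y$ holds at $(r',\mathbf y,\lambda)=(r,H\pi,0)$. Its derivative in $(r',\mathbf y)$ is

$$(\dot r,\dot{\mathbf y})\mapsto\mathbf J(\dot r)(H\pi)+\mathbf J(r)\dot{\mathbf y}.$$

If this map were onto, the implicit function theorem would give nearby solutions with small $\lambda>0$, which we have excluded. Hence some $\boldsymbol\ell\ne\mathbf 0$ annihilates its range. Then $\boldsymbol\ell^T\mathbf J(r)=\mathbf 0$, and $\langle\dot r,S_{\boldsymbol\ell}\pi\rangle=0$ for all $\dot r$. The latter implies $S_{\boldsymbol\ell}=0$.

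*Step 2: The same holds for every null pair, with $r\in\mathbb R^{N+1}$.*

For every $\pi\ne0$, the space $\mathcal U\pi$ has dimension $\nu$. The orthogonal projector $\Pi_\pi$ onto its annihilator is therefore a rational function of $\pi$, defined for all $\pi\ne0$. The null pairs are exactly the pairs $(\pi,\Pi_\pi r)$.

Form the matrix with rows $\boldsymbol\ell^T\mathbf J(\Pi_\pi r)$, where $\boldsymbol\ell$ runs over a basis of $\mathcal L$. Its maximal minors are rational in $(\pi,r)$. By Step 1, they vanish near $(\pi_T,\delta)$. They therefore vanish identically.

*Step 3: $\dim\mathcal L\ge p+1$.*

Step 1 gives $\dim\mathcal L\ge1$. Suppose that $\dim\mathcal L\le p$. For frequencies $\omega_1,\dots,\omega_p$, set

$$r_j^*=\sum_{s=1}^p\cos j\omega_s,\qquad \pi^*(c)=\prod_{s=1}^p(c-2\cos\omega_s). \tag{16}$$

Writing $z_s=e^{\mathrm i\omega_s}$, we have $\langle r^*,f\rangle=\sum_s\operatorname{Re}f(z_s)$. Thus $(\pi^*,r^*)$ is a null pair. For $\boldsymbol\ell\in\mathcal L$, the function $K_{\boldsymbol\ell}H$ is purely imaginary on the unit circle. If the $z_s$ avoid the zeros of $H$, then (15) gives

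$$\boldsymbol\ell^T\mathbf J(r^*)\mathbf y=-\sum_{s=1}^p\operatorname{Im}(K_{\boldsymbol\ell}H)(z_s)\,\operatorname{Im}(Y/H)(z_s). \tag{17}$$

The functions $\operatorname{Im}(K_{\boldsymbol\ell}H)$, $\boldsymbol\ell\in\mathcal L$, form a space of dimension $\dim\mathcal L\le p$. By Lemma 1, the functions $\operatorname{Im}(Y/H)$ form a space of dimension $n-p-1\ge p$.

Both spaces consist of rational trigonometric functions. For almost every choice of frequencies, evaluation at the $p$ points is consequently injective on the first space and onto $\mathbb R^p$ on the second. For such a choice, (17) vanishes for all $\mathbf y$ only if $\boldsymbol\ell=\mathbf 0$. This contradicts Step 2.

*Step 4: Counting equations.*

We now have $\nu\le n-p-1=p+m$. Let $\mathbf X(r)$ be the $\nu\times(p+1)$ matrix of the bilinear form $(S,\pi)\mapsto\langle r,S\pi\rangle$ on $\mathcal U\times\mathcal P_p$. By (15), $\mathbf J(r)$ is singular whenever $\operatorname{rank}\mathbf X(r)\le p$. If $\nu\le p$, this holds for every $r$. In particular, it does so when $m=0$.

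Suppose that $\nu>p$. For generic frequencies in (16), $\mathbf X(r^*)$ has rank $p$, because evaluation is onto $\mathbb R^p$ on both $\mathcal U$ and $\mathcal P_p$. Hence some $p\times p$ minor of $\mathbf X(\Pi_\pi r)$ is a nonzero rational function. (For $p=0$, take the empty minor, which equals one.) There is therefore a null pair $(\pi,r^\circ)$ with $r^\circ\in\Omega_0$ and $\operatorname{rank}\mathbf X(r^\circ)=p$.

Near $r^\circ$, the rank equals $p$ exactly when the $\nu-p$ entries of a Schur complement vanish. Their differentials at $r^\circ$ are the functionals $\dot r\mapsto\langle\dot r,S\pi\rangle$, where $S$ runs over a basis of the left kernel of $\mathbf X(r^\circ)$. These are independent because $\pi\ne0$. They define a smooth submanifold of codimension $\nu-p\le m$, proving (ii).

*Step 5: The decay rate.*

Choose a closed disk about zero that contains no nonzero eigenvalue of the singular matrix $\mathbf J(\delta)$. Near $\delta$, the sum of the eigenvalues of $\mathbf J(r)$ in this disk is real and analytic in $r$. It is nonpositive and vanishes at $\delta$, so it is $O(\|r-\delta\|^2)$. The disk contains at least one eigenvalue, and each has nonpositive real part. Each such real part is therefore $O(\|r-\delta\|^2)$. □

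*Corollary 1 (Optimality of SEW-LMS):* Let $n\ge2$. For every nonzero plant, the largest codimension of the failure set among regular unbiased weight-only rules is exactly $m$, and SEW-LMS attains it. Along any line $r=\delta+\tau\dot r$ on which $\mu>0$ for $\tau\ne0$, its decay rate is $\Theta(\tau^2)$ as $\tau\to0$. No such rule with $\alpha\ge0$ near $\delta$ has a better order.

*Proof:* Theorems 1 and 2(b) give codimension at least $m$ for SEW-LMS. Theorem 3 gives codimension at most $m$ for every rule. Along the line, $\mu$ is proportional to $|\tau|$, while $\lambda_+$ and $\|\mathbf J\|$ have positive limits. The rate statements follow from (11) and Theorem 3. □

## VI. DISCUSSION

*1) One Tap Versus Two:* A nonzero scalar gain has $m=0$. By Theorem 3, a regular unbiased one-tap rule is either unstable on an open set of inputs or exponentially stable for none of the test inputs. Now model the same gain $g$ with two taps, so that $\mathbf w_T=(g,0)^T$, and take $L=2$. Then

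$$\mathbf J=-\begin{pmatrix}0&\theta\\-\theta&b\end{pmatrix},\qquad \theta=r_1-r_3,\qquad b=\frac{\gamma g^2(r_0-r_2)}{1+g^2}>0.$$

The characteristic polynomial $\lambda^2+b\lambda+\theta^2$ is stable for either sign of $\theta\ne0$. The spare tap plays the role of the auxiliary variable in [6].

The same contrast holds for every symmetric plant of odd length. Theorem 3 applies at the exact length, while Theorem 2(c) applies after one zero tap is appended.

*2) Scope of the Lower Bound:* Theorem 3 concerns exponential stability of the averaged rule. It does not exclude slower convergence at a singular Jacobian. It requires unbiasedness when the output noise is colored and merely uncorrelated with the other signals, a property that the analytical EWC solution and the delayed-input IV solution both have. It does not cover rules that rely on white or independent output noise, or that keep additional state.

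*3) Limits of the Algorithm:* Optimal codimension does not imply success on every structured family of inputs. For an ARMA input of order $\kappa$, the rank of $\mathbf A_L$ is at most $2\kappa$, so $\mu=0$ for plants with $p\ge2\kappa$. Convergence can also be slow near the failure set. Our results are analytical, and we make no claim about statistical efficiency or finite-sample performance.

## VII. CONCLUSION

The aim of EWC-LMS, an unbiased $O(n)$ update with no state beyond the weights and a data window, can be met by using antisymmetric lagged products. For $n\ge2$, under the conditions of Theorem 1, the resulting rule converges globally outside a set of input autocorrelations whose codimension is the number of unpaired zeros of the plant. No regular unbiased weight-only rule achieves exponential stability outside a set of higher codimension. It remains open how these limits change with a prescribed number of auxiliary variables.

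## APPENDIX A

We prove Theorem 1(c) by the perturbed-state method [14]. Notice that

$$\mathbf w^T\mathbf g_j=\hat d_k\mathbf w^T\hat{\mathbf x}_{k-j}-\hat d_{k-j}\mathbf w^T\hat{\mathbf x}_k$$

is linear in $\mathbf w$. The bracket in (8) can thus be written as $\mathbf T(\mathbf w_k)\boldsymbol\xi_k$. Here $\boldsymbol\xi_k$ lists products of two observed samples, multiplied by indicators of the value of $j_k$. The entries of $\mathbf T$ are combinations of affine functions and the functions $w_iw_{i'}/(1+\|\mathbf w\|^2)$. Hence $\mathbf T$ is globally Lipschitz, and $\mathbf h=\mathbf T\bar{\boldsymbol\xi}$ with $\bar{\boldsymbol\xi}=E\boldsymbol\xi_k$.

Given the data, a product multiplied by a centered indicator is a martingale difference. Its unconditional variance is bounded, and $\sum_kk^{2a-2}<\infty$. Martingale convergence and Kronecker's lemma therefore extend (10) to $\boldsymbol\xi_k$. The ergodic theorem also gives $\sum_{k\le t}\|\boldsymbol\xi_k\|=O(t)$ almost surely. Fix a sample path with these properties. Constants below may depend on it.

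Summation by parts gives

$$\mathbf t_k:=\sum_{i\ge k}\eta_i(\boldsymbol\xi_i-\bar{\boldsymbol\xi})=O(k^{-a}).$$

Put $\tilde{\mathbf w}_k=\mathbf w_k+\mathbf T(\mathbf w_k)\mathbf t_k$ and $\tilde{\boldsymbol\varepsilon}_k=\mathbf w_T-\tilde{\mathbf w}_k$. Substitution yields

$$\tilde{\mathbf w}_{k+1}=\tilde{\mathbf w}_k+\eta_k\mathbf h(\mathbf w_k)+[\mathbf T(\mathbf w_{k+1})-\mathbf T(\mathbf w_k)]\mathbf t_{k+1}.$$

For large $k$, the quantities $1+\|\mathbf w_k\|$ and $1+\|\tilde{\boldsymbol\varepsilon}_k\|$ are comparable. Therefore,

$$\tilde{\mathbf w}_{k+1}=\tilde{\mathbf w}_k+\eta_k\mathbf h(\tilde{\mathbf w}_k)+\boldsymbol\rho_k,\qquad \|\boldsymbol\rho_k\|\le b_k(1+\|\tilde{\boldsymbol\varepsilon}_k\|), \tag{A.1}$$

where $b_k=Ck^{-1-a}(1+\|\boldsymbol\xi_k\|)$ is summable. By (12) and $\|\mathbf h(\mathbf w)\|\le C\|\boldsymbol\varepsilon\|$,

$$\|\tilde{\boldsymbol\varepsilon}_{k+1}\|\le(1+C\eta_k^2+b_k)\|\tilde{\boldsymbol\varepsilon}_k\|+b_k.$$

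Thus $\|\tilde{\boldsymbol\varepsilon}_k\|$ is bounded and has summable upward increments. It converges to a limit $\varrho$.

Take an accumulation point of $\tilde{\mathbf w}_k$. We have $\eta_k\to0$, $\sum\eta_k=\infty$, and $\sum\|\boldsymbol\rho_k\|<\infty$. Gronwall's inequality applied to (A.1) then shows that the whole forward solution of $\dot{\mathbf w}=\mathbf h(\mathbf w)$ from that point consists of accumulation points. Along this solution, $\|\boldsymbol\varepsilon\|=\varrho$. The argument after (12) forces $\varrho=0$. Since $\|\mathbf w_k-\tilde{\mathbf w}_k\|=O(k^{-a})$, convergence follows.

For the rate, choose $a<a'<\eta\alpha$. Linearizing $\mathbf h$ at $\mathbf w_T$ and using a quadratic norm adapted to $\mathbf J$, we obtain, for large $k$,

$$\|\tilde{\boldsymbol\varepsilon}_{k+1}\|_*\le(1-a'/k)\|\tilde{\boldsymbol\varepsilon}_k\|_*+Cb_k.$$

Iteration and summation by parts give

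$$\|\tilde{\boldsymbol\varepsilon}_k\|\le Ck^{-a'}\Big[1+\sum_{i<k}i^{a'-1-a}(1+\|\boldsymbol\xi_i\|)\Big]=O(k^{-a}).\qquad\square$$

## APPENDIX B

We prove Lemma 2. Throughout, the observations are formed by (1) with the fixed vector $\mathbf w_T$, and $v$ is unit white Gaussian noise independent of $(x,u)$. A window $Z_k$ involves these signals at fewer than $M+n$ consecutive instants. Let $\mathbf h_r$ be the mean update in the Gaussian test model with autocorrelation $r$.

*Patches.* A *patch* $P$ replaces the independent standard Gaussian samples of $(x,u)$ on a finite interval by a nondegenerate zero-mean Gaussian vector. For a single patch in the white background, define

$$\Delta_P(\mathbf w)=\sum_k\big(E_P[\mathbf F(\mathbf w;Z_k)]-\mathbf h_\delta(\mathbf w)\big).$$

Only finitely many terms are nonzero, and each is differentiable by regularity.

Given finitely many patches supported in $[-T,T]$, we build a stationary process as follows. Generate independent fair bits. Mark time $t$ if its bit is one and the next $2T+M+n$ bits are zero. Marks have a positive intensity $\varpi$ and are more than $2T+M+n$ apart. At each mark, independently, insert a fresh translate of at most one patch, choosing $P$ with probability $s_P/\varpi$.

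For small intensities $s_P\ge0$, this process is stationary and finitely dependent, with finite moments of all orders. No window meets two patches, so its mean update is exactly

$$\mathbf h_\delta+\sum_Ps_P\Delta_P. \tag{B.1}$$

Likewise, each correlation changes by $s_P$ times the total excess covariance of $P$ at that lag, summed over the patches.

*Moving the plant.* Fix $r$ and an integer $b\ge M+2n$. We use two kinds of patch:

- The first gives $x_1,\dots,x_b$ the Gaussian law with autocorrelation $r$. Its intensity is $s>0$, and we write $\Delta^{(b)}$ for its function $\Delta_P$.
- For each $|j|\le b+n$ and each sign, the second changes only $E[u_0x_{-j}]$, to $\pm1/2$. Its intensity is $s_0\pm\chi_j$, where $s_0>0$, and we write $\Delta_j^\pm$ for its function.

The resulting input has autocorrelation $\delta+sq^{(b)}$, where

$$q_j^{(b)}=\max(b-|j|,0)\,(r_j-\delta_j),$$

and $E[u_kx_{k-j}]=\chi_j$. Given $\mathbf y$ and a small real $\tau$, choose $\chi=\tau(\delta+sq^{(b)})*\mathbf y$, where $*$ denotes convolution. Then $u_k-\tau\mathbf y^T\mathbf x_k$ is uncorrelated with $x$ and $v$ at all lags. The observations therefore come from an admissible model with plant $\mathbf w_T+\tau\mathbf y$. By unbiasedness, (B.1) vanishes at that vector.

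Set $\mathbf f_j=(\Delta_j^--\Delta_j^+)(\mathbf w_T)$. This vector does not depend on $r$ or $b$. It vanishes for $|j|\ge M+n$, since no window then involves both correlated samples. Differentiate the vanishing expression at $\tau=0$. With primes denoting Jacobians at $\mathbf w_T$, we obtain

$$\Big[\mathbf h_\delta+s\Delta^{(b)}+s_0\sum_j(\Delta_j^++\Delta_j^-)\Big]'\mathbf y=\sum_j\mathbf f_j\big((\delta+sq^{(b)})*\mathbf y\big)_j.$$

This holds for all small positive $s$ and $s_0$. Comparing coefficients gives

$$\mathbf h_\delta'\mathbf y=\sum_j\mathbf f_jy_j,\qquad (\Delta^{(b)})'\mathbf y=\sum_j\mathbf f_j(q^{(b)}*\mathbf y)_j. \tag{B.2}$$

Lengthening the first patch by one sample adds one interior window and preserves the laws of the windows that cross its ends. Hence

$$\Delta^{(b+1)}-\Delta^{(b)}=\mathbf h_r-\mathbf h_\delta.$$

Also, $q_j^{(b+1)}-q_j^{(b)}=r_j-\delta_j$ for $|j|\le b$, which includes every lag that contributes to (B.2). Subtracting the identities for $b+1$ and $b$, and adding the first identity in (B.2), proves (14).

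*The white input.* In the test model with $r=\delta$, let $\zeta$ be a further independent unit white Gaussian noise. For $0\le\beta\le1$, put

$$\tilde x=x+\beta v+\sqrt{\beta-\beta^2}\,\zeta,\qquad \tilde v=\hat x-\tilde x,\qquad \tilde u_k=u_k+\mathbf w_T^T\Big(\mathbf x_k-\frac{\tilde{\mathbf x}_k}{1+\beta}\Big).$$

Both $\tilde x$ and $\tilde v$ are white, and

$$E[\tilde x_k\tilde v_k]=E[x_k\tilde v_k]=0,\qquad E[\tilde x_k^2]=1+\beta,\qquad E[x_k\tilde x_k]=1.$$

It follows that $\tilde x,\tilde v,\tilde u$ are mutually uncorrelated at all lags. They generate the same observations with plant $\mathbf w_T/(1+\beta)$. Thus $\mathbf h_\delta(\mathbf w_T/(1+\beta))=\mathbf 0$. Differentiating from the right at $\beta=0$ gives $\mathbf J(\delta)\mathbf w_T=\mathbf 0$. □

## REFERENCES

[1] Y. N. Rao, D. Erdogmus, and J. C. Principe, "Error whitening criterion for adaptive filtering: Theory and algorithms," *IEEE Trans. Signal Process.*, vol. 53, no. 3, 2005.

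[2] B. Kang, J. Yoo, and P. Park, "Bias-compensated normalised LMS algorithm with noisy input," *Electron. Lett.*, vol. 49, no. 8, 2013.

[3] B. Plaimer, A. Meingassner-Lang, Y. Kowalewski, M. Wagner, O. Lang, and M. Huemer, "Bias-compensated complex-valued bilinear filtering," arXiv:2609.37365, 2026.

[4] T. Tang, L. Jia, J. Lou, R. Tao, and Y. Wang, "Adaptive EIV-FIR filtering against coloured output noise by using linear prediction technique," *IET Signal Process.*, 2018.

[5] T. Söderström and P. Stoica, *System Identification*. London, U.K.: Prentice-Hall, 1989.

[6] R. S. Sutton *et al.*, "Fast gradient-descent methods for temporal-difference learning with linear function approximation," in *Proc. ICML*, 2009.

[7] X. Chen, A. Roy, Y. Hu, and K. Balasubramanian, "Stochastic optimization algorithms for instrumental variable regression with streaming data," arXiv:2405.19463, 2024.

[8] B. D. O. Anderson and M. Deistler, "Identifiability in dynamic errors-in-variables models," *J. Time Series Anal.*, vol. 5, no. 1, pp. 1–13, 1984.

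[9] B. D. O. Anderson, "Identification of scalar errors-in-variables models with dynamics," *Automatica*, vol. 21, no. 6, pp. 709–716, 1985.

[10] M. J. Hinich and W. E. Weber, "Estimating linear filters with errors in variables using the Hilbert transform," *Signal Process.*, vol. 37, no. 2, pp. 215–228, 1994.

[11] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, pp. 381–389, 1978.

[12] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, no. 950, 2009.

[13] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 22, no. 4, pp. 551–575, 1977.

[14] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003.
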